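# On the Number of Homogeneous Linear Disequations That Bounded Integer Variables Can Always Satisfy

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the number of violated relations in a system of $p$ linear $\neq$ relations is trivial for real variables and very hard to approximate for binary ones. We ask where the transition takes place when the variables, however numerous, range over $\{-R,\dots,R\}$. General systems can be infeasible as soon as $p=2R+1$, but homogeneous systems remain feasible beyond every constant multiple of $R$.

For large $R$, every homogeneous system with at most $cR(\log R)^{3/2}/(\log\log R)^3$ relations has a solution, which can be found in randomized polynomial time, while some systems with $O(R(\log R)^{5/2})$ relations have none. Here $c>0$ is an absolute constant. Earlier results only placed this threshold between about $2R$ and $Re^{O(\sqrt{\log R})}$. For large $R$ and $p\ge R(\log R)^3$, we determine the worst-case optimum of homogeneous systems up to a constant factor.

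Finally, the problem is solvable in polynomial time for $p=O(R)$. Under standard assumptions of parameterized complexity, it is intractable just above this range for general systems, and with $O(R(\log R)^{5/2})$ relations for homogeneous ones.

**Keywords:** Linear disequations, bounded integer variables, feasible subsystems, covering lattice points by hyperplanes, computational complexity.

## 1 Introduction

We study the problem MIN ULR$^{\neq}$: given $p$ linear relations $\mathbf a^i\mathbf x\neq b_i$ in $n$ variables, find a vector $\mathbf x$ that violates the fewest of them. Amaldi and Kann [2] noted that it is trivial for real variables, since finitely many hyperplanes do not cover $\mathbb R^n$. They also proved that it is NPO PB-complete for binary variables, even for homogeneous systems. Of their four types of relations, $\neq$ is the only one for which restricting the values turns a trivial problem into a hard one. This leads us to ask how many values the variables need before they behave like real variables. We let them range over $\{-R,\dots,R\}$ and compare $R$ with $p$, leaving $n$ unrestricted.

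The homogeneous case arises whenever a generic integer direction has to be chosen, for instance to separate finitely many points by a linear form. It is also a step in Barvinok-type algorithms for counting integer points in polyhedra [6]. Geometrically, an infeasible homogeneous system is a covering of $\{-R,\dots,R\}^n$ by hyperplanes through the origin.

For fixed $n$ such coverings are well understood. Bárány, Harcos, Pach and Tardos [4] proved that the smallest one has $\Omega(n^{-3}R^{n/(n-1)})$ and $O(2^nn^2\log n\cdot R^{n/(n-1)})$ hyperplanes. Subspaces of lower dimension were treated in [3, 15]. With the best choice of $n$, the upper bound gives infeasible systems with $Re^{O(\sqrt{\log R})}$ relations. The lower bound drops below $R$ once $n$ reaches $\log R$.

To our knowledge, the only guarantees independent of $n$ are linear. Fukshansky [9], who also discusses the covering problem, shows that $p$ homogeneous relations have a solution with $\|\mathbf x\|_\infty\le(p+1)/2$. Dakhno et al. [6] obtained a tight bound on the $\ell_1$ norm for general systems and proved that finding a solution of least norm is NP-hard.

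Our main result is that homogeneity saves a power of $\log p$, and no more. Any $p$ hyperplanes through the origin, in any dimension, are avoided by an integer vector with

$$\|\mathbf x\|_\infty=O\!\left(\frac{p\,(\log\log p)^3}{(\log p)^{3/2}}\right),$$

whereas some families require $\|\mathbf x\|_\infty=\Omega(p/(\log p)^{5/2})$. We do not determine the exact exponent, which lies between $3/2$ and $5/2$.

Section 2 contains the definitions. In section 3 we reduce any system to few variables and derive the complexity threshold for general systems. Small infeasible homogeneous systems are constructed in section 4. Sections 5 and 6 prove the feasibility theorem. Section 7 gives the order of the worst-case optimum, and section 8 shows the hardness of the homogeneous problem. Section 9 collects the results and the remaining questions.

## 2 Definitions and basic estimates

**Definition 1** An instance of BND MIN ULR$^{\neq}$ consists of an integer $R\ge2$ and $p$ relations $\mathbf a^i\mathbf x\neq b_i$, with $\mathbf a^i\in\mathbb Z^n\setminus\{\mathbf 0\}$ and $b_i\in\mathbb Z$. Relations may be repeated. One seeks a vector in $B_R^n$, where $B_R=\{-R,\dots,R\}$, violating the fewest relations. The instance is *feasible* if its optimum is zero and *homogeneous* if all $b_i$ are zero.

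**Definition 2** Let $h(R)$ be the least number of relations in an infeasible homogeneous instance with range $B_R$. Let $U(p,R)$ be the largest optimum of a homogeneous instance with $p$ relations and range $B_R$. In both cases $n$ is arbitrary.

If $p\le2R$, a solution can be found greedily, because each relation excludes at most one value of its last variable. In discussing running times we may thus assume $R<p$.

A uniformly random vector shows that the optimum never exceeds $\lfloor p/(2R+1)\rfloor$. Copies of the relations $x_1\neq t$ with $t\in B_R$ attain this bound, so the extremal questions are only of interest for homogeneous systems.

Logarithms are natural, and throughout $L=\log R$. An integer vector is *primitive* if its entries have greatest common divisor 1. We write $e(\tau)=\exp(2\pi i\tau)$, and $\|\tau\|$ for the distance from $\tau$ to the nearest integer.

Let $D\ge2$ and let $z$ be the difference of two independent uniform elements of $\{0,\dots,D-1\}$. Its characteristic function satisfies

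$$0\le\varphi_D(\tau):=\mathrm E\,e(\tau z)=\left(\frac{\sin\pi D\tau}{D\sin\pi\tau}\right)^2\le\frac1{1+D^2\|\tau\|^2}.\tag{1}$$

To see this, put $\alpha=D\|\tau\|$. If $\alpha\le1/2$, then $\varphi_D(\tau)\le1-\alpha^2$, because $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$ and $\mathrm Ez^2\ge D^2/8$. If $\alpha\ge1/2$, then $(D\sin\pi\tau)^2\ge\max\{2,4\alpha^2\}\ge1+\alpha^2$.

We need two estimates of Littlewood–Offord type. The first is standard (see [10] for the method).

**Lemma 1** *Let $u_1,\dots,u_n$ be independent, each uniform on $D\ge2$ consecutive integers. Let $\mathbf a$ be a primitive vector with $\omega$ nonzero entries. For every integer $t$:*

*i) $\Pr(\mathbf{au}=t)\le5/(D\sqrt\omega)$.*

*ii) If $\|\mathbf a\|_\infty>H\ge1$ and $D\ge\omega H$, then $\Pr(\mathbf{au}=t)\le3/(DH)$.*

PROOF i) The case $\omega=1$ is clear. Otherwise Fourier inversion, Hölder's inequality and (1) bound the probability by

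$$\int_0^1\varphi_D(\tau)^{\omega/2}d\tau\le\int_{\mathbb R}\frac{d\tau}{1+\omega D^2\tau^2/2}=\frac{\pi\sqrt2}{D\sqrt\omega}.$$

ii) Suppose $|a_1|>H$. The other variables determine $u_1$, so it is enough to show that $\sum_{j>1}a_ju_j$ takes each residue modulo $a_1$ with probability at most $3/H$.

Let $o_j$ be the additive order of $a_j$ modulo $a_1$. Each residue of $a_ju_j$ has probability at most $1/o_j+1/D$. If some $o_j$ exceeds $H$, we obtain the bound $2/H$. Otherwise the distribution of each nonzero term is at most $1+1/\omega$ times the uniform distribution on the subgroup generated by $a_j$. By primitivity these subgroups generate all residues, so the bound is $(1+1/\omega)^\omega/|a_1|\le3/H$. □

In the opposite direction, let $Y,Y'$ be independent copies of an integer random variable with variance at most $\sigma^2$, where $\sigma\ge1$. Then

$$\Pr(Y=Y')\ge\frac1{9\sigma}.\tag{2}$$

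Indeed, Chebyshev's inequality puts mass at least $3/4$ on at most $5\sigma$ integers, and the Cauchy–Schwarz inequality applies.

## 3 Reduction to few variables

The number of variables that matter is bounded in terms of $p/R$ alone. The use of a Littlewood–Offord estimate to dispose of relations with many variables is familiar from work on essential covers of the cube [13].

**Theorem 2** *Let $K\ge1$. Given any instance with $p\le KR$, one can find in polynomial time a set $X$ of at most $2000K^3$ variables with the following property. Every assignment of values in $B_R$ to $X$ extends to a vector of $B_R^n$ satisfying all relations that involve a variable outside $X$. An extension can be found in randomized polynomial time.*

PROOF If $p\le2R$ we take $X=\emptyset$. Otherwise we may assume $K=p/R$. Let $M=\lceil400K^2\rceil$ and let $P$ be a prime with $R/2<P\le R$.

Call a relation *thin* if it has between 1 and $M$ variables outside $X$. Start with $X=\emptyset$. As long as some variable outside $X$ occurs in more than $P/2$ thin relations, add it to $X$. A relation loses at most $M$ variables while it is thin, so that $|X|\le2Mp/P\le2000K^3$.

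Fix the values on $X$. Each relation with a variable outside $X$ can be written as $\mathbf{cx}'\neq d$, where $\mathbf x'$ consists of the remaining variables and $\mathbf c$ is primitive. We discard it if $d$ is not an integer. Otherwise we attach it to the last variable whose coefficient is nonzero modulo $P$.

Choose the entries of a vector $\mathbf y$ successively in $\{0,\dots,P-1\}$. Each entry is drawn uniformly among the values that give $\mathbf{cy}\not\equiv d\pmod P$ for all thin relations attached to it. At least $P/2$ values are available. Hence each relation that is not thin has $\mathbf{cy}\equiv d\pmod P$ with probability at most $2/P$.

Now put $\mathbf x'=\mathbf y-P\mathbf z$, where $\mathbf z$ is a uniform 0-1 vector. The entries of $\mathbf x'$ lie in $B_R$, and all thin relations hold. By lemma 1 i), the probability that another relation is violated is at most

$$p\cdot\frac2P\cdot\frac5{2\sqrt M}\le\frac12.\qquad\Box$$

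In particular, the optimum equals that of the subsystem of relations involving only variables in $X$. This locates the complexity threshold for general systems. Recall that FPT = W[1] if and only if the existence of a clique of size $\kappa$ in a graph with $N$ nodes can be decided in time $F(\kappa)N^{O(1)}$ for a computable $F$ [7].

**Theorem 3** *i) For every fixed $K$, BND MIN ULR$^{\neq}$ with $p\le KR$ can be solved optimally in deterministic polynomial time.*

*ii) Let $f$ be a computable, nondecreasing and unbounded integer function. Unless FPT = W[1], feasibility of instances with $p\le f(R)R$ cannot be decided in polynomial time.*

PROOF i) The optimal value is obtained by trying all $(2R+1)^{|X|}$ assignments to $X$. An optimal vector is then found by fixing the variables one at a time and recomputing this value, after counting and removing the relations that have become constant.

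ii) Label the nodes $v=1,\dots,N$ of a graph by $g(v)=v+2Nv^2$. This is a standard Sidon labelling: for $u\neq v$, the nonzero number $g(u)-g(v)$ determines $u-v$ by reduction modulo $2N$, and then $u+v$.

Let $R\ge3N^3$ and take variables $x_1,\dots,x_\kappa$. Include $x_i\neq t$ for every $t\in B_R$ that is not a label. For $i<j$, include $x_i-x_j\neq t$ for every $t\in B_R$ that is not of the form $g(u)-g(v)$ with $u,v$ adjacent. This system has at most $3\kappa^2R$ relations, and it is feasible exactly when there is a clique of size $\kappa$. It remains to choose the least $R\ge3N^3$ with $f(R)\ge3\kappa^2$. □

An algorithm with a finite performance ratio decides feasibility, so part ii) also rules out approximation within any factor. A randomized version of part i) follows from the bound of Alon and Füredi [1] on the number of grid points at which a polynomial is nonzero.

## 4 Small infeasible homogeneous systems

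The coverings in [4] apply the pigeonhole principle and use all differences of the vectors in a box. A small random sample of such differences is enough.

Divide $n=dw$ variables into $w$ blocks of size $d\ge2$, and assume $d^w\ge90R\sqrt w$. Let $\mathbf u,\mathbf u'$ be independent uniform 0-1 vectors with exactly one 1 in each block. Let $\mathbf a=\mathbf u-\mathbf u'$, conditioned on being nonzero. For every $\mathbf x\in B_R^n$ the variance of $\mathbf{ux}$ is at most $wR^2$, so (2) gives

$$\Pr(\mathbf{ax}=0)\ge\frac1{9R\sqrt w}-d^{-w}\ge\frac1{10R\sqrt w}.\tag{3}$$

**Proposition 4** *If $d^w\ge90R\sqrt w$ and $p\ge100Rdw^{3/2}\log(2R+1)$, then some homogeneous system with $p$ relations and coefficients in $\{-1,0,1\}$ has optimum greater than $p/(20R\sqrt w)$.*

PROOF Draw $p$ relations independently as above. By (3) and Chernoff's bound, a fixed $\mathbf x$ violates at most $p/(20R\sqrt w)$ of them with probability at most $\exp(-p/(80R\sqrt w))<(2R+1)^{-dw}$. Now sum over all $\mathbf x$. □

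Taking $d=2$ and $w=\lceil3L\rceil$ gives the following bound.

**Corollary 5** *$h(R)=O(R(\log R)^{5/2})$, even for coefficients in $\{-1,0,1\}$.*

## 5 Large sets of vectors with small entries

To prove feasibility we need to know that a few random members of a large set of short integer vectors behave almost independently. The arguments reveal the vectors one coordinate at a time. Induction on coordinates is used in a similar spirit by Kane and Tao [11] to bound additive energies in the cube.

For a finitely supported probability distribution $\pi$, let $\delta(\pi)=1-\sum_x\pi(x)^2$. This is the probability that two independent samples differ.

**Definition 3** Let $G\subset\mathbb Z^n$ be finite and $\mathbf a\in G$. Let $\pi_{\mathbf a,t}$ be the distribution of the $t$th entry of a uniform member of $G$, conditioned on agreeing with $\mathbf a$ in the first $t-1$ entries. The *spread* of $\mathbf a$ is $V(\mathbf a)=\sum_{t=1}^n\delta(\pi_{\mathbf a,t})$.

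In this section $M$ and $s$ are positive integers, $G\subseteq\{-M,\dots,M\}^n$, and $G'=\{\mathbf a\in G:V(\mathbf a)\ge s\}$.

**Lemma 6** $|G\setminus G'|\le(4nM)^{3s}+e^{-s}|G|$.

PROOF For each prefix fix a most likely next entry. Let $d(\mathbf a)$ count the positions at which $\mathbf a$ deviates from this choice. A vector is determined by the positions and values of its deviations, so at most $(4nM)^{3s}$ vectors have $d(\mathbf a)\le3s$.

For a uniform $\mathbf a\in G$, the conditional probability of a deviation at position $t$ is $1-\max_x\pi_{\mathbf a,t}(x)\le\delta(\pi_{\mathbf a,t})$. Taking conditional expectations successively gives $\mathrm E\,2^{d(\mathbf a)}e^{-V(\mathbf a)}\le1$. Therefore $d(\mathbf a)>3s$ and $V(\mathbf a)<s$ hold together with probability at most $(e/8)^s\le e^{-s}$. □

For $\mathbf v\in\mathbb R^n$ put $\Phi(\mathbf v)=\prod_t\varphi_D(v_t)$.

**Lemma 7** *Let $1\le j\le k$ and let $q$ be a prime with $2M<q\le D\sqrt k$. For all $\theta_1,\dots,\theta_j\in\{1,\dots,q-1\}$ and $\mathbf v\in\mathbb R^n$,*

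$$\sum_{\mathbf a^1,\dots,\mathbf a^j\in G'}\Phi\Big(\mathbf v+\frac1q\sum_i\theta_i\mathbf a^i\Big)\le\left(|G|\,e^{-s/(88k)}\right)^j.$$

PROOF Let $z$ be as in (1). We first claim that, for $\|\tau\|\ge1/q$,

$$\mathrm E\min\{1/k,\,1-\cos2\pi\tau z\}\ge\frac1{22k}.\tag{4}$$

Put $\alpha=D\|\tau\|\ge k^{-1/2}$ and $A=\min\{2,20\alpha^2\}\ge1/k$. The variable $Y=1-\cos2\pi\tau z$ lies in $[0,A]$, so $\min\{1/k,Y\}\ge Y/(kA)$. By (1), $\mathrm EY\ge\alpha^2/(1+\alpha^2)\ge A/22$. This proves (4).

Next let $X_1,\dots,X_j$ be independent, with distributions $\pi_i$ on $\{-M,\dots,M\}$, and let $X_i'$ be independent copies. For fixed $z$ put

$$w_i(z)=\mathrm E\min\{1/k,\,1-\cos(2\pi z\theta_i(X_i-X_i')/q)\}.$$

Then $|\mathrm E\,e(z\theta_iX_i/q)|^2\le1-w_i(z)$ and $\sum_iw_i(z)\le1$. Since $q>2M$, the number $\theta_i(X_i-X_i')$ is nonzero modulo $q$ whenever $X_i\neq X_i'$. Thus (4) gives $\mathrm E_zw_i(z)\ge\delta(\pi_i)/(22k)$. Using $e^{-t/2}\le1-t/4$ on $[0,1]$, we obtain for every real $v$

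$$\mathrm E\,\varphi_D\Big(v+\frac1q\sum_i\theta_iX_i\Big)\le\mathrm E_z\exp\Big(-\frac12\sum_iw_i(z)\Big)\le\exp\Big(-\frac1{88k}\sum_i\delta(\pi_i)\Big).$$

Finally, draw $\mathbf a^1,\dots,\mathbf a^j$ independently and uniformly from $G$. Given their first $t-1$ entries, their $t$th entries are independent with distributions $\pi_{\mathbf a^i,t}$. Applying the last inequality to each coordinate in turn yields

$$\mathrm E\Big[\Phi\Big(\mathbf v+\frac1q\sum_i\theta_i\mathbf a^i\Big)\exp\Big(\frac1{88k}\sum_iV(\mathbf a^i)\Big)\Big]\le1.$$

The lemma follows by keeping only the tuples in $G'$. □

We also have to count linear dependencies. The tool is a quantitative form of the known fact that, in a torsion-free discrete group, Young's convolution inequality is nearly sharp only near point masses [8, 5]. We prove the version we need, in which the gain is linear in $\delta$.

**Lemma 8** *Let $r\ge3$, let $\pi_1,\dots,\pi_r$ be finitely supported probability distributions on $\mathbb R$, and let $c_1,\dots,c_r$ be nonzero reals. Then*

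$$\sum_{c_1x_1+\dots+c_rx_r=0}\ \prod_i\pi_i(x_i)^{1-1/r}\le1-\frac1{216r}\sum_i\delta(\pi_i).$$

PROOF By rescaling we may take all $c_i=1$. On the hyperplane $\sum x_i=0$, each $\mu_i(\mathbf x)=\prod_{l\neq i}\pi_l(x_l)$ is a probability distribution. The summand is the geometric mean of the $\mu_i(\mathbf x)$.

We first show that for $r=3$ the sum is at most $1-\delta(\pi_1)/216$. Put $h_{il}=\sum_{\mathbf x}(\sqrt{\mu_i}-\sqrt{\mu_l})^2$. The geometric mean is at most the average of the three numbers $\sqrt{\mu_i\mu_l}$, so the sum is at most $1-(h_{12}+h_{13}+h_{23})/6$.

Let $X_i,X_i'$ be independent samples of $\pi_i$. Define $f_x(y)=\sqrt{\pi_2(y-x)}$ and $g(y)=\sqrt{\pi_3(-y)}$. Then $h_{23}=\mathrm E\|f_{X_1}-g\|_2^2$, which is at least the variance of the random vector $f_{X_1}$. Hence

$$\mathrm E\|f_{X_1}-f_{X_1'}\|_2^2\le2h_{23}.$$

Suppose $|x-x'|=d>0$. By the Cauchy–Schwarz inequality, the total variation distance between $\pi_2$ and its translate by $d$ is at most $\|f_x-f_{x'}\|_2$. Testing on half-lines shows that no half-open interval of length $d$ has larger $\pi_2$-mass than this. Consequently

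$$\Pr(|X_2-X_2'|\le d)\le3\|f_x-f_{x'}\|_2.$$

Let $\Delta_1,\Delta_1',\Delta_2,\Delta_2'$ be independent, with $\Delta_i,\Delta_i'$ distributed as $|X_i-X_i'|$. The two displayed inequalities give

$$\Pr(\Delta_1>0,\ \Delta_1\ge\Delta_2,\ \Delta_1\ge\Delta_2')\le18h_{23}.$$

Exchanging the indices 1 and 2 gives the analogous bound $18h_{13}$. If $\Delta_1>0$, the largest of the four variables is positive. Therefore $\delta(\pi_1)\le36(h_{13}+h_{23})$, which proves the claim.

For general $r$, with indices taken modulo $r$,

$$\prod_i\mu_i^{1/r}\le\frac1r\sum_i(\mu_i\mu_{i+1}\mu_{i+2})^{1/3}.$$

In the $i$th term, fix the other $r-3$ variables, apply the claim after translating one distribution, and average over the fixed variables. The term sums to at most $1-\delta(\pi_i)/216$. □

A *circuit* is a tuple of vectors that is linearly dependent over $\mathbb Q$ and whose proper subtuples are independent.

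**Lemma 9** *Let $r\ge3$ and $N\ge1$, let $F\subseteq\mathbb Z^n\cap[-N,N]^n$, and suppose $|F|,|G|\le p$. The number of circuits in $(G')^{r-1}\times F$ is at most*

$$3N(6nMp)^{r-1}e^{-s/324}.$$

PROOF For a circuit $(\mathbf a^1,\dots,\mathbf a^r)$, let $C_t$ be the space of all $\mathbf c\in\mathbb Q^r$ for which the first $t$ entries of $\sum c_i\mathbf a^i$ vanish. These spaces decrease from $\mathbb Q^r$ to a line spanned by a vector with no zero entry. Thus $J=\{t:C_t\neq C_{t-1}\}$ has $r-1$ elements. Fix one of the at most $n^{r-1}$ possibilities for $J$.

Consider the tree whose nodes at level $t$ are the tuples of length-$t$ prefixes of circuits with this $J$. At a node, let $\nu_i$ be the number of vectors having the $i$th prefix. This number and the distributions $\pi_{\mathbf a^i,t}$ refer to $G$ for $i<r$ and to $F$ for $i=r$. Give the node the weight

$$\prod_i\nu_i^{1-1/r}\cdot\exp\Big(\frac1{216r}\sum_i\sum_{t'\le t}\delta(\pi_{\mathbf a^i,t'})\Big).$$

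The root has weight at most $p^{r-1}$. Every leaf has weight at least $e^{(r-1)s/(216r)}\ge e^{s/324}$.

Passing from level $t-1$ to a child with new entries $x_1,\dots,x_r$ multiplies the weight by

$$\prod_i\pi_i(x_i)^{1-1/r}\cdot\exp\Big(\frac1{216r}\sum_i\delta(\pi_i)\Big),$$

where the $\pi_i=\pi_{\mathbf a^i,t}$ depend only on the parent.

If $t\notin J$, choose $\mathbf c\in C_{t-1}$ with no zero entry. All children satisfy $\sum c_ix_i=0$, so by lemma 8 their total weight is at most that of the parent. If $t\in J$, Hölder's inequality shows that the total weight grows by a factor of at most $2((3M)^{r-1}3N)^{1/r}$. The leaves therefore weigh at most $3N(6Mp)^{r-1}$ in total, and the bound follows. □

## 6 Feasibility of homogeneous systems

**Theorem 10** *There are absolute constants $c>0$ and $R_0$ such that, for $R\ge R_0$, every homogeneous instance with*

$$p\le c\,\frac{R(\log R)^{3/2}}{(\log\log R)^3}$$

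*is feasible. A solution can be found in randomized polynomial time.*

The solution is drawn at random, but it may violate many relations on average, so a union bound does not suffice. We first fix its residue modulo a large prime. Only polylogarithmically many relations then remain at risk, and section 5 shows that they are nearly independent. We finish by truncated inclusion–exclusion. This last step follows the idea of Schmidt's estimate for the probability that a random lattice avoids a set [14] (see also [12]).

PROOF All estimates are for large $R$ and are uniform in the instance. Put

$$s=\left\lfloor\frac L{100\log L}\right\rfloor,\qquad k=\text{the largest even integer}\le\frac s{10^5\log L},\qquad K=\frac{k^{3/2}}{400}.$$

Then $K=\Theta(L^{3/2}/(\log L)^3)$, and it suffices to treat $p\le KR$. By theorem 2 we may assume $n\le L^5$. We may also assume that the coefficient vectors are primitive and pairwise nonproportional.

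Let $M=\lfloor L^2\rfloor$, $D=\lceil L^7\rceil$ and $N=e^k$. Choose primes $P$ and $q$ with

$$\frac R{2D}<P\le\frac RD,\qquad\frac{D\sqrt k}2<q\le D\sqrt k.$$

Put $m=KR/P$, so that $m\le2KD\le L^9$. We draw

$$\mathbf x=\mathbf y+P\mathbf z,\qquad\mathbf z=\mathbf u-\mathbf u',$$

where $\mathbf y$ is uniform in $\{0,\dots,P-1\}^n$ and $\mathbf u,\mathbf u'$ are uniform in $\{0,\dots,D-1\}^n$, all independently. Then $\mathbf x\in B_R^n$ and $\mathrm E\,e(\mathbf{vz})=\Phi(\mathbf v)$.

A coefficient vector is *short* if $\|\mathbf a\|_\infty\le M$, *medium* if $M<\|\mathbf a\|_\infty\le N$, and *long* otherwise. Let $G$ be the set of short vectors, with $G'$ as in section 5. Let $F$ be the set of short and medium vectors.

*Step 1: the choice of $\mathbf y$.* A vector $\mathbf a$ *survives* if $\mathbf{ay}\equiv0\pmod P$. Its relation is violated exactly when it survives and $\mathbf{az}=t_{\mathbf a}:=-\mathbf{ay}/P$. Let $S$ and $S'$ be the sets of short and of medium survivors.

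Each vector survives with probability $1/P$. Since $(4nM)^{3s}\le L^{24s}\le R^{1/4}$, lemma 6 gives

$$\Pr(S\not\subseteq G')\le R^{1/4}/P+me^{-s}=o(1).$$

A *test set* is a set of at most $k+1$ vectors of $F$, all but at most one of which lie in $G'$. Its minors have absolute value at most $(k+1)!\,M^kN\le L^{4k}<P$. Hence a linearly independent test set of size $j$ remains independent modulo $P$, and all its members survive with probability $P^{-j}$.

A dependent test set contains a circuit of the kind counted in lemma 9, of size $r$ with $3\le r\le k+1$. This circuit survives with probability at most $P^{-(r-1)}$. The probability that some dependent test set survives is therefore at most

$$\sum_{r=3}^{k+1}3N(6nMm)^{r-1}e^{-s/324}\le L^{18k}e^{-s/324}=o(1).$$

Let $\mathcal E$ be the event that $S\subseteq G'$ and no dependent test set survives. We have shown that $\Pr(\mathcal E)=1-o(1)$.

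For $T\subseteq G$, let $\Psi_T(\mathbf v)$ be the average of $\Phi(\mathbf v+q^{-1}\sum_{\mathbf a\in T}\theta_{\mathbf a}\mathbf a)$ over $\theta\in\{1,\dots,q-1\}^T$. Define

$$W=\sum_{\substack{T\subseteq S\\1\le|T|\le k}}2^{|T|+1}\Big(\Psi_T(\mathbf 0)+\sum_{\mathbf b\in S'}\int_0^1\Psi_T(\tau\mathbf b)\,d\tau\Big).$$

On $\mathcal E$, all the sets $T$ and $T\cup\{\mathbf b\}$ occurring here are independent test sets. Their survival probabilities and lemma 7 give

$$\mathrm E[W1_{\mathcal E}]\le(1+m)\sum_{j=1}^k2^{j+1}\left(me^{-s/(88k)}\right)^j=o(1),$$

because $me^{-s/(88k)}\le L^{-1000}$. The expected value of $|S|+|S'|$ is at most $m$. By Markov's inequality, with probability at least $1/2$,

$$|S|+|S'|\le10m\quad\text{and}\quad W\le1/10.\tag{5}$$

*Step 2: the choice of $\mathbf z$.* Fix $\mathbf y$ satisfying (5). Let $Z$ count the $\mathbf a\in S$ with $\mathbf{az}\equiv t_{\mathbf a}\pmod q$. If $Z=0$, all short relations hold. The indicator of each congruence equals $1/q+g_{\mathbf a}$, where

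$$g_{\mathbf a}=\frac1q\sum_{\theta=1}^{q-1}e\big(\theta(\mathbf{az}-t_{\mathbf a})/q\big).$$

Put $g_T=\prod_{\mathbf a\in T}g_{\mathbf a}$. For $\mathbf b\in S'$, let $I_{\mathbf b}=\int_0^1e(\tau(\mathbf{bz}-t_{\mathbf b}))\,d\tau$ be the indicator that its relation is violated. Expanding the products and using $\Phi\ge0$, we find

$$|\mathrm Eg_T|\le\Psi_T(\mathbf 0),\qquad|\mathrm E\,g_TI_{\mathbf b}|\le\int_0^1\Psi_T(\tau\mathbf b)\,d\tau.\tag{6}$$

For $l\in\{k-1,k\}$ consider the truncated inclusion–exclusion sum

$$Q_l=\sum_{\substack{T\subseteq S\\|T|\le l}}(-1)^{|T|}\prod_{\mathbf a\in T}\Big(\frac1q+g_{\mathbf a}\Big)=\sum_{\substack{T\subseteq S\\|T|\le l}}(-1)^{|T|}\beta_{l,|T|}\,g_T,$$

where $\beta_{l,j}=\sum_{i=0}^{l-j}\binom{|S|-j}i(-1/q)^i$. As $k$ is even, the Bonferroni inequalities give $Q_{k-1}\le1_{Z=0}\le Q_k$.

Put $\lambda=|S|/q$ and $\rho=(1-1/q)^{|S|}$. By (5),

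$$\lambda\le40K/\sqrt k=k/10,\qquad\rho\ge e^{-2\lambda}\ge e^{-k/5}.$$

The Bonferroni inequalities for independent events show that, with $i=l-j+1$,

$$\left|\beta_{l,j}-(1-1/q)^{|S|-j}\right|\le\frac{\lambda^i}{i!}\le2^{-i}e^{2\lambda}\le2^j\rho\cdot2^{-k}e^{2k/5}.$$

Since $2^{-k}e^{2k/5}=o(1)$, we have $\beta_{l,0}=(1+o(1))\rho$ and $|\beta_{l,j}|\le2^{j+1}\rho$. By (6), all short and medium relations hold with probability at least

$$\mathrm EQ_{k-1}-\sum_{\mathbf b\in S'}\mathrm E\,Q_kI_{\mathbf b}\ge\rho\Big(1-o(1)-W-2\sum_{\mathbf b\in S'}\mathrm EI_{\mathbf b}\Big).\tag{7}$$

As $D\ge nM$, lemma 1 ii), applied conditionally on $\mathbf u'$, gives $\mathrm EI_{\mathbf b}\le3/(DM)$. The last sum in (7) is thus at most $60K/M=o(1)$, and (7) is at least $\rho/2$. Averaging over $\mathbf y$, all short and medium relations hold with probability at least $e^{-k/5}/4$.

*Step 3: the long relations.* Conditionally on $\mathbf u'$ alone, the entries of $\mathbf x$ are independent and uniform on $DP>R/2\ge nN$ consecutive integers. By lemma 1 ii), some long relation is violated with probability at most $6Ke^{-k}=o(e^{-k/5})$.

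Altogether $\mathbf x$ is a solution with probability at least $e^{-k/5}/5\ge1/R$. Since we may assume $R<p$, repeated sampling takes expected polynomial time. □

Solving for $R$ in theorem 10 and corollary 5 gives the two bounds on $\|\mathbf x\|_\infty$ stated in the introduction. Hyperplanes with real coefficients cause no difficulty, since their integer points lie in rational hyperplanes.

**Observation 11** The exponent $3/2$ is optimal for sampling from a distribution that depends only on $n$ and $R$. Let $R$ be large, let $n=2\lceil3L\rceil$ and fix any distribution on $B_R^n$. Averaging over the random systems of section 4 with $d=2$, we see from (3) that some homogeneous system with $p$ relations is satisfied with probability at most $\exp(-p/(20R\sqrt L))$. This is smaller than every inverse power of $R$ when $p/(RL^{3/2})\to\infty$.

## 7 The largest number of unsatisfied relations

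For somewhat larger systems, the effect of homogeneity can be determined up to a constant factor.

**Theorem 12** *For sufficiently large $R$ and all $p\ge R(\log R)^3$,*

$$U(p,R)=\Theta\!\left(\frac pR\sqrt{\frac{\log(p/R)}{\log p}}\right),$$

*with absolute implied constants. The lower bound holds for coefficients in $\{-1,0,1\}$.*

PROOF Put $K=p/R\ge L^3$. For the lower bound, take $d=\lceil K^{1/6}\rceil$ and $w=\lceil2L/\log d\rceil$. Then $d^w\ge R^2$, $w=o(L)$ and $w\le12\log p/\log K$. Moreover $dw^{3/2}L=o(K^{1/6}L^{5/2})=o(K)$. Thus proposition 4 applies and gives the bound.

For the upper bound, put $s=\lfloor L/(10\log K)\rfloor$. If $s=0$, then $\log p<11\log K$ and the bound $p/(2R+1)$ suffices. Otherwise $s\ge\log p/(22\log K)$.

By theorem 2 we may assume $n\le2000K^3$, and we take the coefficient vectors primitive. At most $(2ns+1)^s\le K^{5s}\le\sqrt R$ distinct vectors have at most $s$ nonzero entries, all of absolute value at most $s$. A uniform $\mathbf x\in B_R^n$ satisfies all relations with such vectors with probability at least $3/4$, whatever their multiplicities.

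By lemma 1, each other relation is violated with probability at most $3/(R\sqrt s)$. With probability at least $1/2$, at most $6K/\sqrt s$ of them are violated. Some $\mathbf x$ has both properties. □

## 8 Hardness for homogeneous systems

A system can be made homogeneous by multiplying its right hand sides by a new variable, provided this variable is forced to be $\pm1$. Up to a constant factor, this takes no more relations than we used for infeasibility.

**Lemma 13** *In randomized time polynomial in $R$, one can construct a feasible homogeneous system with $O(R(\log R)^{5/2})$ relations such that, with probability at least $9/10$, all its solutions over $B_R$ have first entry $\pm1$.*

PROOF Let $r=\lfloor\log_2R\rfloor$ and

$$\mathbf x^*=(1,2,\dots,2^{r-1},2^r,\dots,2^r)\in B_R^{2r},$$

where the entry $2^r$ occurs $r$ times. Let $D=2^{11}$ and $\sigma=RD\sqrt r$. Draw $\mathbf a=\mathbf u-\mathbf u'$ with $\mathbf u,\mathbf u'$ independent and uniform in the cube $\{0,\dots,D-1\}^{2r}$. By (2), $\Pr(\mathbf{ax}=0)\ge1/(9\sigma)$ for every $\mathbf x\in B_R^{2r}$.

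Since $D$ is even, the sum of the first $r$ terms of $\mathbf{ux}^*$ is uniform modulo $2^r$. Applying lemma 1 i) to the last $r$ terms gives, for every $t$,

$$\Pr(\mathbf{ux}^*=t)\le2^{-r}\cdot\frac5{D\sqrt r}\le\frac{10}\sigma.\tag{8}$$

Suppose $\mathbf x$ is not a multiple of $\mathbf x^*$. Then some vector $\mathbf w$ of the form $2\mathbf e_i-\mathbf e_{i+1}$ or $\mathbf e_i-\mathbf e_{i+1}$, where the $\mathbf e_i$ are unit vectors, satisfies $\mathbf{wx}^*=0$ and $\mathbf{wx}\neq0$.

Fix $\mathbf u'$ and consider all $\mathbf u$ with $\mathbf{ax}=\mathbf{ax}^*=0$. The vectors $\mathbf u+j\mathbf w$ with $0\le j<D$ are distinct, because the product with $\mathbf x$ determines $j$. They all have the same product with $\mathbf x^*$, and they lie in six translates of the cube. By (8),

$$\Pr(\mathbf{ax}=\mathbf{ax}^*=0)\le\frac{60}{D\sigma}\le\frac1{18\sigma}.$$

Hence $\Pr(\mathbf{ax}=0,\ \mathbf{ax}^*\neq0)\ge1/(18\sigma)$. By (8), this also holds for $\mathbf x=\mathbf 0$.

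Draw $\lceil18\sigma(2r\log(2R+1)+3)\rceil$ vectors and keep those with $\mathbf{ax}^*\neq0$. The vector $\mathbf x^*$ is always a solution. With probability at least $1-e^{-3}$, every solution is a nonzero multiple of $\mathbf x^*$, and the only such vectors in $B_R^{2r}$ are $\pm\mathbf x^*$. □

**Theorem 14** *There is a constant $C$ with the following property. Unless the clique problem has a randomized algorithm with running time $F(\kappa)N^{O(1)}$, no randomized polynomial time algorithm decides the feasibility of homogeneous instances with $p\le CR(\log R)^{5/2}$. Under the same assumption, their optimum cannot be approximated within any factor.*

PROOF Take the system from theorem 3 ii) with the least $R\ge3N^3$ such that $L\ge3\kappa^2$. It has at most $RL$ relations. Adjoin the system of lemma 13 on new variables, and call its first variable $x_0$. Replace every original relation $\mathbf{ax}\neq b$ by $\mathbf{ax}-bx_0\neq0$.

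The solution set of a homogeneous system is closed under negation. So whenever the construction of lemma 13 succeeds, we may assume $x_0=1$, and the new system is feasible exactly when the original one is. □

## 9 Conclusions

Table 1 shows how BND MIN ULR$^{\neq}$ passes from the behaviour of real variables to that of binary variables.

| number of relations | general systems | homogeneous systems |
|---|---|---|
| $p\le2R$ | always feasible | always feasible |
| $p=O(R)$ | may be infeasible, polynomial time | always feasible |
| $p\le cRL^{3/2}/(\log L)^3$ | hard | always feasible, randomized polynomial time |
| $p\le CRL^{5/2}$ | hard | may be infeasible, hard |
| largest optimum for $p\ge RL^3$ | $\lfloor p/(2R+1)\rfloor$ | $\Theta\big(\frac pR\sqrt{\log(p/R)/\log p}\big)$ |

Table 1: Results for large $R$, with $L=\log R$. "Hard" means not approximable within any factor, under the assumptions of theorems 3 and 14.

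For general systems, both feasibility and tractability are lost at a linear number of relations. For homogeneous systems, both last longer by a polylogarithmic factor. The results are asymptotic, and we have not tried to make the constants practical.

The main open question is the exponent in

$$R(\log R)^{3/2-o(1)}\le h(R)=O\big(R(\log R)^{5/2}\big).$$

By observation 11, a larger lower exponent would have to account for solutions that no fixed distribution finds with inverse polynomial probability. Is there a range of $p$ in which homogeneous systems are always feasible but their solutions are hard to find? We also do not know whether the algorithm of theorem 10 can be made deterministic.
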